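# What Wasserstein Soft Label Propagation Sees of a Hypergraph: Identifiability and Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When soft labels are distributions on the line, Wasserstein propagation cannot distinguish a hypergraph from its clique representation. We ask which graphs and hypergraphs it can distinguish in higher dimensions, if only the optimal value of the objective is observed. We give a complete answer. Two weighted networks have the same optimal value for all planar labels if and only if, after subdivision of edges, they map onto a common network by harmonic morphisms. They then have the same optimal value in every dimension. Each equivalence class has a unique smallest member, its *core*. No planarity or genericity is assumed. For a 3-connected graph with generic weights, we also recover every vertex, edge and weight explicitly from bivariate Gaussian labels placed at three vertices.

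## I. Introduction

Many learning methods on hypergraphs turn out to be equivalent to methods on graphs [ABB06]. Wasserstein propagation [SRGB14] extends probability distributions from a few labelled vertices to a whole graph. Gao, Asoodeh, Huang and Evans [GAHE19] generalized it to hypergraphs through Wasserstein barycenters and found such an equivalence: for one-dimensional labels, each hyperedge can be replaced by a weighted clique. The same reduction eliminates unlabelled vertices. With three labelled vertices, the optimal value then depends on the hypergraph through only three numbers.

This paper asks what replaces the clique equivalence in higher dimensions. *When do two graphs or hypergraphs give the same optimal value for every choice of labels?* The unlabelled part is unknown, including its size.

For scalar labels this is the inverse problem for resistor networks. Circular planar networks with the same response are related by Y–Δ moves and elementary reductions [CIM98, CGV96], so the graph itself cannot in general be recovered. Later work recovers conductances on a given graph, for nonlinear resistors [Joh12] and, using measurements on the universal cover, for certain cylindrical networks [LP12]. The closest work with a curved target is [MT24], on harmonic maps between manifolds. There the domain is recovered from the first linearization, which is the scalar problem.

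We show that the geometry of Wasserstein space reveals much more than the scalar problem does. In every dimension $d\ge2$, the only ambiguities are subdivisions and harmonic morphisms (Theorem 1). In particular, labels in the plane distinguish every pair of networks that labels in any dimension distinguish. The proof starts from higher-order linearization [KLU18]. We show that interactions of long waves simulate magnetic fields inside the hidden network. These fields supply the coordinates of a map into a torus, modelled on the Albanese map of a graph [KS00], and we extract the common quotient from its image.

The last section gives a criterion for a network to be its own core, applies it to hypergraphs and to 3-connected graphs, and presents the reconstruction from Gaussian labels.

### A. Notation

A *network* $N$ is a finite loopless multigraph with conductances $c_e>0$ and a set $T$ of *terminals*, such that every vertex is joined to $T$ by a path. The other vertices are *hidden*. We also regard each edge $e$ as an oriented interval of length $1/c_e$. *Subdividing* inserts hidden vertices into these intervals. A *hanging part* at a vertex $q$ is a component of the space $N\setminus\{q\}$ that contains no terminal.

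For $t\in T$, let $h_t$ be the harmonic function equal to $1$ at $t$ and $0$ at the other terminals, and put $h=(h_t)_{t\in T}$. We write $W_2$ for the 2-Wasserstein distance on $\mathcal P_2(\mathbb R^d)$.

## II. Label Propagation on Graphs and Hypergraphs

The *response* of $N$ to labels $\mu\in\mathcal P_2(\mathbb R^d)^T$ is the optimal value in [SRGB14]:
$$\Lambda_N(\mu)=\inf_{f|_T=\mu}\ \sum_{e=uv}c_eW_2^2(f_u,f_v).\tag{1}$$
For a hypergraph with training vertices $v_1,\dots,v_m$, the objective of [GAHE19] is
$$\frac1m\sum_{i=1}^mW_2^2(\mu_i,f_{v_i})+\gamma\sum_{E}\mathsf{bar}(E),\qquad \mathsf{bar}(E)=\inf_\nu\frac1{|E|}\sum_{v\in E}W_2^2(f_v,\nu).\tag{2}$$
Its optimal value is also a response. Make all vertices and hyperedges hidden, join $E$ to each $v\in E$ with conductance $\gamma/|E|$, and join a new terminal to each $v_i$ with conductance $1/m$. Components without a terminal are discarded. It therefore suffices to study (1).

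Let $\Lambda_N^0(g)$ be the minimal Dirichlet energy of a real function with boundary values $g$. For $d=1$, quantile functions and the maximum principle give [SRGB14, GAHE19]
$$\Lambda_N(\mu)=\int_0^1\Lambda^0_N\big((F_{\mu_t}^{-1}(s))_{t\in T}\big)\,ds .$$
Thus one-dimensional labels see exactly the quadratic form $\Lambda_N^0$.

## III. Harmonic Morphisms and Coverings

The following is a weighted version, with terminals, of a notion from [Ura00, BN09].

**Definition 1.** Let $N,Q$ have the same terminals. A *harmonic morphism* $\pi:N\to Q$ maps vertices to vertices and fixes $T$. It collapses each edge $uv$ with $\pi(u)=\pi(v)$, and maps every other edge $uv$ to an edge joining $\pi(u)$ and $\pi(v)$. There must be weights $w(v)\ge0$, equal to $1$ on $T$ and summing to $1$ over each vertex fibre, such that
$$\sum_{e\ni v,\ \pi(e)=S}c_e=w(v)\,c_S\qquad\text{for every vertex }v\text{ and every edge }S\text{ at }\pi(v).\tag{3}$$
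We say that $N$ *covers* $Q$ if some subdivision of $N$ has a harmonic morphism to some subdivision of $Q$.

**Proposition 1.** *If $N$ covers $Q$, then $\Lambda_N=\Lambda_Q$ in every dimension.*

*Proof.* Subdivision preserves the response. Geodesic interpolation gives one inequality, and the triangle and Cauchy–Schwarz inequalities give the other.

For a harmonic morphism, (3) gives $c_S=\sum_{\pi(e)=S}c_e$. Pulling back a labelling therefore preserves its energy, so $\Lambda_N\le\Lambda_Q$. Conversely, given $f$ on $N$, put $\bar f_q=\sum_{\pi(v)=q}w(v)f_v$. For $S=qq'$, mix optimal couplings along the edges over $S$ with weights $c_e/c_S$. By (3), the mixture couples $\bar f_q$ and $\bar f_{q'}$. Hence $\bar f$ has no more energy than $f$. ∎

This averaging is the one used to reduce linear programs by colour refinement [GKMS14]. For example, take a hexagon whose vertices are joined in cyclic order to three terminals, and a pair of triangles attached in the same way. With unit conductances, both cover a triangle with three legs and conductances $2$.

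## IV. Identifiability for Wasserstein Propagation

We now prove the converse of Proposition 1.

### A. Flows and Twisted Harmonic Functions

A *function* on $N$ is continuous and smooth on each edge. A *form* is smooth on each edge and changes sign when that edge is reoriented. Primes denote derivatives along edges, and $\int$ is the integral over all edges.

A form is *Kirchhoff* if its incoming values sum to zero at each hidden vertex. For such a form $\varphi$, let $\varphi[t]$ be the sum of its incoming values at $t\in T$. Then $\int(\varphi\sigma)'=\sum_t\varphi[t]\sigma(t)$ for every function $\sigma$.

A *flow* is a real Kirchhoff form that is constant on each edge. Let $\mathcal H$ be the space of flows, and let $\Pi$ be the orthogonal projection onto it, extended complex-linearly. The kernel of $\Pi$ is $\{\sigma':\sigma|_T=0\}$.

The flows whose integrals along all cycles and all paths between terminals lie in $2\pi\mathbb Z$ form a full lattice $L\subset\mathcal H$. Each $m\in L$ defines a function
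$$e_m(p)=\exp\Big(i\int_T^p m\Big),$$
which equals $1$ on $T$. For $a\in\mathcal H$, write $D_a\sigma=\sigma'+ia\sigma$.

**Lemma 1.** *Let $\kappa>0$, $a\in\mathcal H$ and $g\in\mathbb C^T$, and let $\alpha,\beta$ be smooth on each edge. There are a unique function $\sigma$ and a unique Kirchhoff form $\varphi$ with*
$$D_a\sigma-\kappa\varphi=\alpha,\qquad D_a\varphi=\beta,\qquad\sigma|_T=g.\tag{4}$$
*They depend analytically on $(\kappa,a)$. If $g=0$, then*
$$\sigma=\sigma^\alpha+\kappa\sigma^\beta,\qquad \varphi=-\kappa^{-1}\Pi_a\alpha+\varphi^\beta.\tag{5}$$
*Here $\sigma^\alpha,\Pi_a\alpha$ are linear in $\alpha$, and $\sigma^\beta,\varphi^\beta$ are linear in $\beta$. All four are analytic in $a$ and independent of $\kappa$, and $\Pi_0=\Pi$.*

*Proof.* The differential equations leave two free constants per edge, and each vertex $v$ imposes $\deg v$ conditions. The resulting linear system is square. A homogeneous solution satisfies
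$$\kappa\int|\varphi|^2=\int\bar\varphi\, D_a\sigma=-\int\sigma\,\overline{D_a\varphi}=0.$$
Then $|\sigma|$ is locally constant, so $\sigma=0$. This proves existence, uniqueness and analyticity. Formula (5) follows by rescaling the solutions for $\kappa=1$. For $a=0$, $\beta=0$ and $\kappa=1$, the equation $\alpha=\sigma'-\varphi$ is the orthogonal decomposition of $\alpha$. ∎

Let $Y_{a,g}$ be the function $\sigma$ obtained for $\alpha=\beta=0$. Thus $Y_{0,g}$ is the harmonic extension of $g$. For $m\in L$ and $J\in\mathcal H$,
$$Y_{-m,1}=e_m,\qquad Y_{\tau J,1}=1+O(\tau^2),\qquad D_{\tau J}Y_{\tau J,1}=i\tau J+O(\tau^2).\tag{6}$$
The last two formulas hold because $(1,i\tau J)$ solves (4) with $\kappa=1$, $\alpha=0$ and $\beta=-\tau^2J^2$.

### B. Higher-Order Linearization

For $n\ge2$, let $R=\mathbb C[z_1,\dots,z_n]/(z_1^2,\dots,z_n^2)$. Let $R_+$ be the span of the monomials $z_I=\prod_{j\in I}z_j$ with $\emptyset\ne I\subsetneq[n]$.

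**Definition 2.** A *probe* consists of wave vectors $k_j=(\xi_j,\eta_j)\in\mathbb R^2$ and *twists* $a_j\in\mathcal H$ for $j\in[n]$, together with boundary data $g=\sum g_Iz_I\in R_+^T$. Write $k_I=\sum_{j\in I}k_j$, and similarly $a_I$ and $\eta_I$. We require $k_{[n]}=0$, $a_{[n]}=0$, and $k_I\neq0$ for $\emptyset\ne I\subsetneq[n]$.

Define commuting derivations $\nabla=(\partial_x,\partial_y)$ and $D$ by $\nabla z_j=ik_jz_j$ and $Dz_j=ia_jz_j$, where $D$ also differentiates coefficients along edges. Let $\langle f\rangle$ be the integral over $N$ of the coefficient of $z_{[n]}$ in $f$.

For an $R_+$-valued function $\sigma$ with $\sigma|_T=g$ and an $R_+$-valued Kirchhoff form $\varphi$, consider the action
$$\mathcal S=\big\langle\varphi\, D\sigma-\tfrac12(1+\sigma)\nabla\varphi\cdot\nabla\varphi\big\rangle.$$
Its stationarity equations, taken modulo $z_{[n]}$, are those of dynamic optimal transport [BB00]:
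$$D\sigma+\nabla\cdot((1+\sigma)\nabla\varphi)=0,\qquad D\varphi+\tfrac12\nabla\varphi\cdot\nabla\varphi=0.\tag{7}$$
In coefficients, they read
$$D_{a_I}\sigma_I-|k_I|^2\varphi_I=k_I\cdot P_I,\qquad D_{a_I}\varphi_I=\tfrac12\sum_{B\sqcup C=I}(k_B\cdot k_C)\varphi_B\varphi_C,\tag{8}$$
where $P_I=\sum_{B\sqcup C=I}k_C\sigma_B\varphi_C$ and the sums run over ordered pairs of nonempty sets. Lemma 1 solves (8) uniquely, by induction on $|I|$.

The stationary value $M$ of $\mathcal S$ is the *amplitude* of the probe, and $P=P_{[n]}=(P^x,P^y)$ is its *flux*. They have the following properties.

- **(M1)** Both are analytic in the wave vectors and twists. Multiplying all $k_j$ by $\lambda>0$ multiplies $(\sigma,\varphi,P,M)$ by $(1,\lambda^{-2},\lambda^{-1},\lambda^{-2})$. Reflecting all $k_j$ preserves $M$ and reflects $P$.
- **(M2)** Adding elements $m_j\in L$ with zero sum to the twists preserves $M$. To see this, substitute $e_{-m_j}z_j$ for $z_j$.
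- **(M3)** The derivative of $M$ along $a_j\mapsto a_j+\tau\eta_jA$ is $\langle A\varphi\,\partial_y\sigma\rangle=-i\int AP^y$, by stationarity.
- **(M4)** $M=\sum_{I\ni n}\sum_{t}g_I(t)\,\varphi_{[n]\setminus I}[t]$. Indeed, $\mathcal S$ is homogeneous of degree one in $z_n$, and by (7) only the boundary term survives when $z_n$ is rescaled infinitesimally.

Actual labels give direct access to probes with zero twists.

**Lemma 2.** *The response to labels with smooth positive densities on $[0,\pi]^2$ determines the amplitude of every probe with zero twists.*

*Proof.* Projection onto the square is 1-Lipschitz, so hidden labels may be taken to lie in it. The map folding the torus $(\mathbb R/2\pi\mathbb Z)^2$ onto the square is also 1-Lipschitz. Conversely, averaging over the four reflections unfolds a coupling at the same cost. We therefore know the response on the torus to smooth positive labels that are even in each variable.

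Consider torus labels with densities $1+\sum_{j\le n}\varepsilon_jG_j(t,\cdot)$ relative to the uniform measure, where the $G_j(t,\cdot)$ are real trigonometric polynomials of mean zero. Apply Lemma 1 to each nonzero Fourier mode. This gives formal power series $\sigma,\varphi$ in $\varepsilon$, of spatial mean zero and with the prescribed boundary values, such that
$$\sigma'+\nabla\cdot(\rho\nabla\varphi)=0,\qquad\varphi'+\tfrac12|\nabla\varphi|^2=\ell,\qquad\rho=1+\sigma,$$
where $\ell$ is spatially constant. Truncate the series at degree $n$, and let $\approx$ denote equality up to $O(|\varepsilon|^{n+1})$. Integration by parts gives
$$\mathcal S_\varepsilon:=\iint\big(\varphi\sigma'-\tfrac12\rho|\nabla\varphi|^2\big)\approx\tfrac12\iint\rho|\nabla\varphi|^2\approx\sum_t\int\varphi[t]\,d\mu_t-\int\ell.\tag{9}$$

We claim that $\frac12\Lambda_N(\mu)\approx\mathcal S_\varepsilon$. The error in the continuity equation has mean zero, so adding a field of size $O(|\varepsilon|^{n+1})$ to $\rho\nabla\varphi$ makes that equation exact. The Benamou–Brenier formula [BB00] then bounds $c_eW_2^2$ by the integral of density times squared velocity over $e$. The middle expression in (9) gives the upper bound.

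For the lower bound, any path $\gamma$ in the torus parametrized by an edge satisfies
$$(\varphi(\cdot,\gamma))'\le\ell+\tfrac12|\gamma'|^2+O(|\varepsilon|^{n+1}).$$
Given any labelling, integrate this over the geodesics of optimal couplings and sum over edges. Kirchhoff's condition cancels the terms at hidden vertices. The last expression in (9) gives the lower bound.

The coefficient of $\varepsilon_1\cdots\varepsilon_n$ in $\mathcal S_\varepsilon$ is multilinear in the $G_j$. On plane waves $g_je^{i(\xi_jx+\eta_jy)}$, its complex extension vanishes unless $\sum k_j=0$. For wave vectors as in Definition 2, it equals the amplitude with boundary data $\sum g_jz_j$.

Choose integers with $\sum\xi_j=\sum\eta_j=0$ such that neither sequence has a vanishing nonempty proper subsum. Take $G_j=g_j\cos(\xi_jx)\cos(\eta_jy)$. Only the four global reflections of $(k_j)$ contribute, so the coefficient is $4^{1-n}M$. Homogeneity and continuity then determine $M$ for all admissible wave vectors.

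Finally, by multilinearity, the amplitude for general data $\sum g_Iz_I$ is a sum over partitions of $[n]$ into at least two blocks. Each term is an amplitude of the kind just treated, with one wave $(k_I,g_I)$ per block. ∎

### C. Short Waves and Long Waves

Two limits of amplitudes will be needed. The first produces integrals of products of twisted harmonic functions.

**Lemma 3 (Short Waves).** *Fix $g_1,\dots,g_n\in\mathbb C^T$, and fix reals $\eta_j$ with zero sum and no vanishing nonempty proper subsum. Let $\xi_{n-1}=-\xi_n=\xi$, and let the other $\xi_j$ be zero. There are boundary data, depending only on the $g_j$ and $\eta_j$, for which $\xi^2M$ extends to $\delta=\xi^{-2}=0$, analytically in $\delta$ and the twists, with*
$$\partial_\delta(\xi^2M)\big|_{\delta=0}=C\,Z,\qquad Z=\int Y_1\cdots Y_{n-2}\,(D_{a_{n-1}}Y_{n-1})(D_{a_n}Y_n).\tag{10}$$
*Here $Y_j=Y_{a_j,g_j}$, and $C\neq0$ depends only on the $\eta_j$.*

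*Proof.* We pass to Lagrangian coordinates. Put $Y=\sum_{j\le n-2}Y_jz_j$ and $B=1+\partial_yY$, so that $D^2Y=0$. The finite Taylor series $\hat f=\sum_{l\ge0}Y^l\partial_y^lf/l!$ defines an algebra automorphism that commutes with $\partial_x$ and satisfies
$$D\hat f=\widehat{Df}+DY\,\widehat{\partial_yf},\qquad\partial_y\hat f=B\,\widehat{\partial_yf},\qquad\langle B\hat f\rangle=\langle f\rangle.$$
The last identity holds because $B\hat f-f=\partial_y\sum_{l\ge1}Y^l\partial_y^{l-1}f/l!$.

The operator $\partial_y$ is invertible on polynomials in $z_1,\dots,z_{n-2}$ without constant term. So there is such a polynomial $\varphi_0$ with $\widehat{\partial_y\varphi_0}=DY$. It is Kirchhoff, since $Y$ is continuous and $DY$ is Kirchhoff. The equation $D^2Y=0$ gives $D\varphi_0+\frac12(\partial_y\varphi_0)^2=0$.

Set $u=B(1+\hat\sigma)-1$ and $\chi=\widehat{\varphi-\varphi_0}$. Choose the boundary data so that $u|_T=g_{n-1}z_{n-1}+g_nz_n$. Equations (7) become
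$$Du+\partial_x((1+u)\chi_x)+\partial_y((1+u)B^{-2}\chi_y)=0,\qquad D\chi+\tfrac12(\chi_x^2+B^{-2}\chi_y^2)=0,$$
and the action becomes
$$\big\langle D(\varphi_0(1+\sigma))\big\rangle+\big\langle\chi Du-\tfrac12(1+u)(\chi_x^2+B^{-2}\chi_y^2)\big\rangle.$$
The first bracket is a boundary term. It vanishes because no monomial of $\varphi_0$ or $\sigma|_T$ contains $z_{n-1}z_n$, and $\varphi_0$ contains neither variable.

Grade by total degree in $z_{n-1},z_n$. By uniqueness in (8), the degree-zero parts of $u$ and $\chi$ vanish. Only their degree-one parts then contribute to the action, and on these $\partial_x^2=-\xi^2$. With $\psi=\xi^2\chi$, we find that $\xi^2M$ is the stationary value of
$$\big\langle\psi Du-\tfrac12\psi^2-\tfrac12\delta B^{-2}\psi_y^2\big\rangle.$$
The stationarity equations are linear and triangular in the monomials. Their diagonal blocks are (4) with $\kappa=1+\delta\eta_I^2$, which proves analyticity.

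At $\delta=0$ we have $u=Y_{n-1}z_{n-1}+Y_nz_n$ and $\psi=Du$. The derivative in $\delta$ is $-\frac12\langle B^{-2}(\partial_yDu)^2\rangle$. This is (10), with $C=(n-1)!\,\eta_{n-1}\eta_n\prod_{j\le n-2}(-i\eta_j)$. ∎

The second limit shows that the flux of one probe acts as a twist on another. For a probe $K$ and $A\in\mathcal H$, let $M_K(A)$ and $P_K(A)$ be the amplitude and flux after each $a_j$ is replaced by $a_j+\eta_jA$. Derivatives in complex directions are defined by complex linearity.

**Lemma 4 (Long Waves).** *Let $I,K$ be probes and put $J=\Pi P_I^y(0)$. Then $\partial_JM_K$ is an iterated limit, in $C^\infty(\mathcal H)$, of linear combinations of functions $M_G$. Each probe $G$ has the twists of $I$ and $K$ as its twists. Its other data, and the coefficients of the combinations, do not depend on the network.*

*Proof.* Use $I,K$ also for the index sets, taken disjoint, with the last index $n$ in $K$. Suppose first that $I$ and $K$ are the only nonempty proper subsets of $I\cup K$ whose wave vectors sum to zero.

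Fix a unit vector $\omega$. Form a probe $G$ by concatenating $I$ and $K$ and adding their boundary data. Add $\varepsilon\omega$ to one wave vector of $I$, and subtract it from $k_n$. By (M4), computing $M_G(A)$ requires (8) only for subsets that omit $n$. Among these, only $I$ has a wave vector tending to zero with $\varepsilon$.

For this subset, $\kappa=\varepsilon^2$, $\alpha=\varepsilon\,\omega\cdot P_I$, and the total twist is $\varepsilon\omega_yA$. By (5), $\sigma_I$ and $k_I\varphi_I$ extend analytically in $(\varepsilon,A)$ to $\varepsilon=0$, with values
$$0\qquad\text{and}\qquad\Psi=-\omega\,\Pi(\omega\cdot P_I(A)).$$
Later equations contain $\varphi_I$ only through $k_I\varphi_I$. Hence $M_G(A)$ also extends analytically. Its value at $\varepsilon=0$ depends on $\omega$ only through $\Psi$, and it is affine in $\Psi$ because $z_I^2=0$.

To find the linear part, consider (8) for $I\cup B$ with $\emptyset\ne B\subset K\setminus\{n\}$. The terms containing $\Psi$ explicitly are $(k_B\cdot\Psi)\sigma_B$ and $(k_B\cdot\Psi)\varphi_B$. The other terms linear in $\Psi$ form the linearization of (8) for the probe $K$. These are exactly the equations obtained by differentiating that probe in the twist direction $\dot a_j=ik_j\cdot\Psi$. By (M4),
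$$\lim_{\varepsilon\to0}M_G(A)=C(A)-i\,dM_K\big[\big((k_j\cdot\omega)\,\Pi(\omega\cdot P_I(A))\big)_{j\in K}\big].$$
Here $C(A)$ is independent of $\omega$, and $dM_K$ is the differential in the twists at $(a_j+\eta_jA)_{j\in K}$.

Subtract the limit for $\omega=(1,0)$ from the limit for $\omega=(0,1)$. Then add the same difference with $I$ reflected by $\xi_j\mapsto-\xi_j$. The terms containing $P_I^x$ cancel. What remains is $-2i$ times the derivative of $M_K$ at $A$ in the direction $\Pi P_I^y(A)$.

Now multiply the wave vectors of $I$ by a small $\lambda>0$. Our initial supposition then holds, for $I$ and for its reflection. By (M1), the direction becomes $\lambda^{-1}\Pi P^y_I(\lambda A)$. Multiply by $i\lambda/2$ and let $\lambda\to0$. ∎

### D. Comparing Two Networks

Assume from now on that $N_1,N_2$ have the same response to the labels in Lemma 2. Glue them along $T$ to obtain a network $\Gamma$, whose flow space is $\mathcal H=\mathcal H_1\oplus\mathcal H_2$. A probe on $\Gamma$ restricts to a probe on each $N_i$. Its amplitude is the sum $M^1+M^2$ of the two amplitudes.

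**Proposition 2.** *There is a subspace $U\subset\mathcal H$, spanned by $U\cap L$ and containing every $h_t'$, such that*
$$\Pi(\zeta J)\in U,\qquad\int_{N_1}\zeta J^2=\int_{N_2}\zeta J^2\tag{11}$$
*for all $J\in U$ and all real $\zeta$ in the uniformly closed span of $\{e_m:m\in U\cap L\}$.*

*Proof.* Call a subspace *silent* if $M^1=M^2$ for every probe with twists in it. By Lemma 2, $\{0\}$ is silent. Let $U$ be a silent subspace of maximal dimension.

The closure of the image of $U$ in $\mathcal H/L$ is a subtorus. Its tangent space is silent by (M1) and (M2), so it equals $U$. Thus $U\cap L$ spans $U$.

Let $\mathcal F\subset C^\infty(\mathcal H)$ be the closed span of the functions $F_K=M_K^1-M_K^2$, where $K$ has twists in $U$. Every element of $\mathcal F$ vanishes at $0$. Define the linear space
$$\mathcal D=\{J\in\mathcal H\otimes\mathbb C:\ \partial_J\mathcal F\subset\mathcal F\}.$$

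*Every real $J\in\mathcal D$ lies in $U$.* All derivatives $\partial_J^lF_K(0)$ vanish, so $F_K(J)=0$ by analyticity. Suppose $J\notin U$, and take any probe with wave vectors $k_j$ and twists $a_j+s_jJ$, where $a_j\in U$. Then $\sum a_j=0$ and $\sum s_j=0$.

For large $\lambda$, apply $F_K(J)=0$ to the probe with wave vectors $\lambda k_j+(0,s_j)$ and twists $a_j$. By (M1), $M^1=M^2$ at
$$\text{wave vectors }\ k_j+\lambda^{-1}(0,s_j),\qquad\text{twists }\ a_j+s_jJ+\lambda\eta_jJ.$$
By recurrence in the compact group $(\mathcal H/L)^n$, we can let $\lambda\to\infty$ along a sequence for which every $\lambda\eta_jJ\to0$ modulo $L$. Then (M2) shows that $U+\mathbb RJ$ is silent, a contradiction.

*Producing elements of $\mathcal D$.* By Lemma 4, $\Pi P^y\in\mathcal D$ for every probe with twists in $U$. By (M3), the gradient of $M_K(A)$ at $A=0$ therefore lies in $\mathcal D$. By Lemma 3, so does the gradient of $Z$ under the same variation of twists. Choose $a_n=0$ and $g_n=1$. By (6), this gradient is $i\eta_n$ times
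$$\Pi\big(Y_1\cdots Y_{n-2}\,D_{a_{n-1}}Y_{n-1}\big).\tag{12}$$
Lemma 3 also shows that $Z$ has the same value on $N_1$ and $N_2$ whenever the twists lie in $U$.

Fix $m\in U\cap L$, and prescribe the last two twists $b,b'\in U$. Take $a_1=-m$, followed by $\nu$ twists equal to $(m-b-b')/\nu$, all with $g_j=1$. By (6),
$$Y_1\cdots Y_{n-2}=e_m\,(1+O(\nu^{-2}))^\nu\longrightarrow e_m\qquad\text{uniformly as }\nu\to\infty.$$
Taking $b'=0$ in (12) gives $\Pi(e_mD_bY_{b,g})\in\mathcal D$.

The choice $m=b=0$ yields $h_t'\in U$. The choice $b=\tau J$, $g=1$ yields $\Pi(e_mJ)\in\mathcal D$ as $\tau\to0$. Since $e_{-m}=\bar e_m$, its real and imaginary parts lie in $\mathcal D$, hence in $U$. This proves the first part of (11). For the second, use the equality of the values of $Z$ with $b=b'=\tau J$ and $g_{n-1}=g_n=1$, and let $\tau\to0$. ∎

### E. The Common Quotient

**Proposition 3.** *The networks $N_1$ and $N_2$ cover a common network without hanging parts.*

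*Proof.* We may first contract all hanging parts at terminals. This preserves the responses, and a covering extends to these parts by collapsing them. Now $0\le h_t<1$ on $\Gamma\setminus T$ for every $t$.

*Step 1: a drawing in a torus.* Take $U$ from Proposition 2 and a basis $m_1,\dots,m_l$ of $U\cap L$. Define
$$X=(e_{m_1},\dots,e_{m_l}):\Gamma\to(S^1)^l.$$
Since $2\pi h_t'\in U\cap L$, the map $X$ determines each $e^{2\pi ih_t}$. Hence it determines $h$ on $\Gamma\setminus T$, and $X^{-1}(1,\dots,1)=T$.

Each edge is mapped to a point or runs along a geodesic at constant speed. Subdivide $\Gamma$ so that the nonconstant edges map to short segments, any two of which coincide or have disjoint interiors, and no interior contains the image of a vertex.

These segments form a graph. Split its vertex $(1,\dots,1)$ into the terminals, attaching each segment according to the limit of $h$. We obtain a network $Q_0$, with $c_S=\sum_{e\text{ over }S}c_e$, and a map $\pi:\Gamma\to Q_0$ with $\pi^{-1}(t)=\{t\}$. Orient the edges over each segment consistently. Below, $\pi^{-1}(q)$ always denotes a set of vertices.

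Record a form that is constant on edges by its integrals $\omega(e)=\int_e\omega$. The inner product becomes $\sum c_e\omega(e)\tilde\omega(e)$. For a function $p$ on vertices, let $dp$ denote its increments. Let $\omega_S$ equal $1$ on the edges over $S$ and $0$ elsewhere, and call linear combinations of the $\omega_S$ *basic*. Every element of $U$ is basic.

For each $S$, some $J\in U$ is nonzero over $S$. By Stone–Weierstrass, (11) applies when $\zeta$ is a nonnegative bump near an interior point of $S$, composed with $X$. The edge integrals of $\zeta J$ are a nonzero multiple of $\omega_S$, and $\int_e\zeta J^2$ is a fixed positive multiple of $c_e$ over $S$. Therefore
$$0\ne J_S:=\Pi\omega_S\in U,\qquad\text{and each }N_i\text{ carries half of }c_S.\tag{13}$$

Write $J_S=\omega_S-dp_S$ with $p_S|_T=0$. Then $2\pi J_S\in U\cap L$, and $e_{2\pi J_S}=e^{-2\pi ip_S}$ at vertices. Consequently,
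$$p_S\bmod 1\ \text{ is constant on each fibre }\pi^{-1}(q).\tag{14}$$

*Step 2: potentials on exposed edges.* Call an edge of $\Gamma$ *shielded* if, for some hidden vertex $q$ of $Q_0$, its component in $\Gamma\setminus\pi^{-1}(q)$ contains no terminal. Call $S$ *exposed* if no edge over it is shielded. We claim that if $p|_T=0$, $dp$ is basic and $S$ is exposed, then $p$ is constant on the tails of the edges over $S$, and also on their heads.

Let $\mathrm{Av}$ be the orthogonal projection onto basic forms. It averages over the edges above each segment with weights $c_e$, and it gives zero on collapsed edges. By (13), $\Pi$ preserves basic forms. Being self-adjoint, it commutes with $\mathrm{Av}$.

For each hidden $q$, put $p_q=p\,\mathbf 1_{\pi^{-1}(q)}$. Then $\mathrm{Av}\,dp_q=d\tilde p_q$ for some $\tilde p_q$ vanishing on $T$, and $\sum_q\tilde p_q=p$. The function $\tilde p_q$ is constant along paths avoiding $\pi^{-1}(q)$.

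Let $\bar p_q^{\,-}$ and $\bar p_q^{\,+}$ be the weighted means of $p_q$ over the tails and heads of the edges over $S$. For such an edge $e$, with tail $e^-$ and head $e^+$,
$$\tilde p_q(e^+)-\bar p_q^{\,+}=\tilde p_q(e^-)-\bar p_q^{\,-}.$$
Since $e$ is not shielded, one of its ends is joined to $T$ by a path avoiding $\pi^{-1}(q)$. At that end both terms vanish. So $\tilde p_q(e^\pm)=\bar p_q^{\,\pm}$, and summing over $q$ proves the claim.

*Step 3: potentials descend.* Let $S$ be exposed, and let $\theta$ be the value of $J_S$ over $S$. From $c_S\theta=\|J_S\|^2\ge c_S\theta^2$ and $J_S\ne0$ we get $0<\theta\le1$. By Step 2, $p_S$ has some value $\alpha$ on all tails over $S$, and the value $\alpha+1-\theta$ on all heads.

Identify the terminals to one vertex. The resulting graph is connected, and $J_S$ is Kirchhoff at the new vertex too. So $p_S$ is harmonic away from the ends of the edges over $S$. By the maximum principle, its oscillation is $1-\theta<1$. Together with (14), this shows that $p_S$ is constant on every fibre.

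Next consider a component of $\Gamma\setminus\pi^{-1}(q)$ without terminals. It contains no edge over $S$. Thus $p_S$ is harmonic on it with constant boundary values, and so is constant. The same holds for $h$. Since $dp_S$ and $dh$ are basic, they vanish over every segment that is not exposed.

*Step 4: the harmonic morphism.* Contract the segments of $Q_0$ that are not exposed, obtaining a graph $Q_1$, possibly with loops. Since $h$ descends to $Q_1$, no two terminals are merged.

For exposed $S$, the function $p_S$ also descends, and $J_S$ is the pullback of $\mathbf 1_S-dp_S$. Summing Kirchhoff's condition over fibres shows that this form is a flow on $Q_1$. It is therefore the projection of $\mathbf 1_S$ onto the flows of $Q_1$. These projections span, so *every flow on $Q_1$ pulls back to a flow on $\Gamma$.*

Contract hanging parts, including loops, until none remain, and call the result $Q$. The pullback property persists, because flows extend by zero to a hanging part. Write $\pi$ now for the map $\Gamma\to Q$. For an edge $S$ at $q=\pi(v)$, put
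$$w_S(v)=c_S^{-1}\sum_{e\ni v,\ \pi(e)=S}c_e.$$

Suppose $q$ is hidden and $S,S'$ are distinct edges at $q$. Their far ends can be joined to $T$ while avoiding $q$. So there is a unit current entering $q$ through $S$ and leaving through $S'$, using no other edge at $q$. Kirchhoff's condition for its pullback gives $w_S(v)=w_{S'}(v)$.

Suppose $q$ is a terminal and $v$ is hidden. A unit current leaving $q$ through $S$ for another terminal gives $w_S(v)=0$.

Hence (3) holds, and $\pi:\Gamma\to Q$ is a harmonic morphism. By (13), each $N_i$ contains half the weight of every hidden fibre. Doubling the weights of hidden vertices shows that each $N_i$ covers $Q$ with its conductances halved. ∎

We can now state the main result.

**Theorem 1 (Identifiability).** *For networks $N_1,N_2$ with the same terminals, the following are equivalent.*

1. *Their responses agree for all labels with smooth positive densities on $[0,\pi]^2$.*
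2. *Their responses agree for all labels in $\mathcal P_2(\mathbb R^d)$, for every $d$.*
3. *They cover a common network.*

*Each equivalence class contains a network with fewest edges that is unique up to isomorphism fixing $T$. This network, the core, is covered by every member of the class.*

*Proof.* Propositions 1 and 3 give the equivalence.

Let $N_0$ have fewest edges in its class, and let $N_1$ be any member. Both cover a network $Q$ without hanging parts. Undoing subdivisions, we may assume that the hidden vertices of $Q$ have degree at least three. It suffices to show that $N_0\cong Q$.

Each vertex $q$ of $Q$ has a preimage of positive weight. By (3), any such preimage has degree at least $\deg q$. It is a terminal or has degree at least three, so it is an original vertex of $N_0$. Sum the degrees and use minimality. It follows that each $q$ has exactly one such preimage, that it has the same degree as $q$, and that these preimages are all the vertices of $N_0$.

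Follow a subdivided edge of $Q$ from one end. Its first piece has exactly one preimage, of the same conductance, so the far end of that preimage has weight $1$. If this end lies over a subdivision point, it has degree two, and the argument repeats. Every edge of $Q$ thus lifts to an edge of $N_0$ of the same length. The numbers of edges agree, so this is an isomorphism. ∎

*Remark.* Agreement in any one dimension $d\ge2$ implies condition 1, since orthogonal projection onto a plane decreases $W_2$. The information in the response therefore increases from dimension one to dimension two, and never again.

## V. Reconstruction and Examples

### A. Networks That Are Their Own Cores

Draw $N$ in the simplex by placing each vertex $v$ at $h(v)$.

**Proposition 4.** *Suppose that $h$ is injective on vertices, that no two edges leave a vertex in the same direction, and that hidden vertices have degree at least three. Then $N$ is its own core.*

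*Proof.* Let $\pi$ be a covering of the core. By (3), harmonic functions pull back to harmonic functions, so $h$ factors through $\pi$. Hence no edge is collapsed, distinct vertices have distinct images, and distinct edges at a vertex start along distinct edges. So $\deg\pi(v)\ge\deg v$, and $\pi(v)$ is an original vertex of the core. The core therefore has at least as many edges as $N$. ∎

**Hypergraphs.** Label all vertices of a hypergraph with distinct hyperedges of size at least two and weights $\gamma_E>0$. Represent hyperedges of size two by edges and larger ones by stars. Each centre is drawn at the centroid of its own face of the simplex, so Proposition 4 applies. For $d\ge2$, the functional $\sum_E\gamma_E\,\mathsf{bar}(E)$ therefore determines all hyperedges and their weights. If some hyperedge has three or more vertices, no weighted graph on the same vertex set reproduces it.

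**Generic graphs.** Say that a connected simple network with $|T|\ge3$ is in *general position* if any three of the vectors $h(v)$ are linearly independent. Such a network satisfies Proposition 4.

A 3-connected graph with at least three terminals is in general position for almost all conductances. This is the rubber-band argument of [LLW88]. By Menger's theorem, any three vertices are joined to $T$ by disjoint paths, each stopped at its first terminal. As the conductances on these paths tend to infinity, the three vertices approach distinct corners of the simplex. The relevant minor is thus a nonzero rational function of the conductances.

### B. Reconstruction from Gaussian Labels

Take $b\in(0,\infty)^T$ and $s\in\mathbb R^T$, and extend them by $b_v=h(v)\cdot b$ and $s_v=h(v)\cdot s$. Give terminal $t$ the centred bivariate Gaussian with standard deviations $1$ and $\delta^{-1/2}b_t$ and correlation $\sin(\varepsilon s_t)$. Let $\Lambda(\varepsilon,\delta)$ be the response.

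**Theorem 2.** *For every network,*
$$\lim_{\varepsilon\to0}\frac{\Lambda(\varepsilon,\delta)-\Lambda(0,\delta)}{\varepsilon^2}=\Lambda^0_N(s)-\delta\,\mathcal R(b,s)+O(\delta^2),\qquad\mathcal R(b,s)=\sum_{e=uv}c_e\frac{(s_u-s_v)^2}{b_ub_v}.$$
*If $N$ is in general position, it is recovered from the rational function $\mathcal R$ as follows.*

1. *The polar hyperplanes of $\mathcal R$ in $b$ are the sets $\{b_v=0\}$, one for each vertex. Their normals, scaled to have coordinate sum one, are the vectors $h(v)$.*
2. *At a generic point of $\{b_u=b_v=0\}$, the function $b_ub_v\mathcal R$ equals $c_{uv}(s_u-s_v)^2$, where $c_{uv}=0$ for nonadjacent vertices.*

*Proof.* Replacing two measures by centred Gaussians with the same covariances does not increase their distance [Gel90]. So we may take every $f_v$ to be a centred Gaussian, with standard deviations $\alpha_v,\beta_v\ge0$ and correlation $\sin\theta_v$, where $|\theta_v|\le\pi/2$. The formula for the Gaussian Wasserstein distance gives
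$$W_2^2(f_u,f_v)=(\alpha_u-\alpha_v)^2+(\beta_u-\beta_v)^2+2\Big(A+B-\sqrt{A^2+B^2+2AB\cos(\theta_u-\theta_v)}\Big),$$
where $A=\alpha_u\alpha_v$ and $B=\beta_u\beta_v$.

The last term is nonnegative. For $A,B$ in compact subsets of $(0,\infty)$, it is comparable to $(\theta_u-\theta_v)^2$, with leading term $(\theta_u-\theta_v)^2/(A^{-1}+B^{-1})$. Comparison with harmonic extensions shows that a minimizer satisfies $\alpha_v=1+O(\varepsilon)$, $\beta_v=\delta^{-1/2}b_v+O(\varepsilon)$ and $\theta_v=O(\varepsilon)$.

The limit is therefore the scalar response to $s$ for the conductances $c_e/(1+\delta/(b_ub_v))$. Differentiating this minimum at $\delta=0$ gives the expansion.

In general position, no third coordinate $b_w$ vanishes identically on $\{b_u=b_v=0\}$. Multiplying by $b_ub_v$ and restricting to this subspace removes every term of $\mathcal R$ except that of $uv$. This proves the second assertion. Every vertex has a neighbour, so every $\{b_v=0\}$ is a pole, which proves the first. ∎

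## VI. Conclusion

We determined exactly what the optimal value of Wasserstein propagation reveals about a graph or hypergraph. On the line it reveals a quadratic form on the labelled vertices. In every higher dimension it reveals the core, which can be an arbitrarily large network even when only three vertices are labelled.

These results concern exact data, and we have not addressed stability under noise. It also remains open whether bivariate Gaussian labels determine the core of every network, and whether the core can be computed from a given network in polynomial time.

## References

- [ABB06] S. Agarwal, K. Branson, S. Belongie. Higher order learning with graphs. *ICML*, 2006.
- [BB00] J.-D. Benamou, Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84, 2000.
- [BN09] M. Baker, S. Norine. Harmonic morphisms and hyperelliptic graphs. *IMRN*, 2009.
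- [CGV96] Y. Colin de Verdière, I. Gitler, D. Vertigan. Réseaux électriques planaires II. *Comment. Math. Helv.* 71, 1996.
- [CIM98] E. Curtis, D. Ingerman, J. Morrow. Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283, 1998.
- [GAHE19] T. Gao, S. Asoodeh, Y. Huang, J. Evans. Wasserstein soft label propagation on hypergraphs: algorithm and generalization error bounds. *AAAI*, 2019. arXiv:1809.01833.
- [Gel90] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147, 1990.
- [GKMS14] M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.
- [Joh12] W. Johnson. Circular planar resistor networks with nonlinear and signed conductors. arXiv:1203.4045.
- [KLU18] Y. Kurylev, M. Lassas, G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Invent. Math.* 212, 2018.
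- [KS00] M. Kotani, T. Sunada. Jacobian tori associated with a finite graph and its abelian covering graphs. *Adv. Appl. Math.* 24, 2000.
- [LLW88] N. Linial, L. Lovász, A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica* 8, 1988.
- [LP12] T. Lam, P. Pylyavskyy. Inverse problem in cylindrical electrical networks. *SIAM J. Appl. Math.* 72, 2012.
- [MT24] S. Muñoz-Thon. A Calderón's problem for harmonic maps. arXiv:2411.01659.
- [SRGB14] J. Solomon, R. Rustamov, L. Guibas, A. Butscher. Wasserstein propagation for semi-supervised learning. *ICML*, 2014.
- [Ura00] H. Urakawa. A discrete analogue of the harmonic morphism and Green kernel comparison theorems. *Glasgow Math. J.* 42, 2000.
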